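# The Blind Spot of Model-Free Conditional Screening: One Bit With One Exposure Variable, Unlimited With Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional feature screening ranks many predictors by their association with a response given a few exposure variables. This paper studies the Cramér–von Mises index MC behind the screening procedure of Wang, Liu, Li and Li (2017). A zero index is not equivalent to conditional independence, so we ask how much conditional information a predictor with zero index can carry. For laws with densities, the answer depends sharply on the number of exposure variables. (a) With one exposure variable, the index vanishes exactly when the exposure is the maximum of two independent components, one attached to the predictor and one to the response. At most one bit is then hidden, and this bound is best possible. (b) With two exposure variables, the hidden information can be infinite. (c) With $m$ exposure variables and rectangular support, the best possible bound is $m$ bits. Without a support condition, we bound the hidden information by a functional of the exposure distribution alone. We also derive a sure screening property from a condition on conditional mutual information.

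**Keywords:** Conditional feature screening; Conditional mutual information; Cramér–von Mises index; Hoeffding's D

## 1 Introduction

When predictors far outnumber observations, it is common to discard most of them by means of a marginal utility. Fan and Lv (2008) used the Pearson correlation for this purpose. Zhu, Li, Li and Zhu (2011) and Li, Zhong and Zhu (2012) developed model-free utilities, and Barut, Fan and Verhasselt (2016) studied screening given known covariates in generalized linear models. Wang, Liu, Li and Li (2017) proposed a model-free conditional procedure, MC-SCIS. It scores a predictor $X$ for a response $Y$, given an exposure $Z$, by the mean square of $F_{XYZ}F_Z-F_{XZ}F_{YZ}$ under the joint law. This index, denoted by MC, depends only on ranks and needs no smoothing.

That paper states that MC is zero if and only if $X$ and $Y$ are independent given $Z$. Both implications fail. Let $X,Y$ be independent and uniform on $[1,2]$, and let $P(Z\le z\mid X,Y)=z^{X+Y}$ for $0\le z\le1$. Then MC is zero, although the density $(x+y)z^{x+y-1}$ does not factor in $x$ and $y$. In the other direction, MC is positive when $X=Z+\varepsilon_1$ and $Y=Z+\varepsilon_2$ with independent standard normal terms. The screening theorems of that paper place their assumptions on the index itself, so these examples do not contradict them. The examples do raise a question: *how important can a predictor be if its index is exactly zero?*

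Several lines of work are close to this question. Without $Z$, the index is the coefficient $D$ of Hoeffding (1948). It characterizes independence for laws with densities, but not for singular laws; see Yanagimoto (1970), Weihs, Drton and Meinshausen (2018) and Even-Zohar (2020). Linton and Gozalo (2014) based a test on the same cross product of probabilities. The difference between conditioning on an event and conditioning on a value is well understood (Derumigny and Fermanian, 2017), and Azadkia and Chatterjee (2021) gave a coefficient that does characterize conditional independence. Maxima of independent vectors have factorized distribution functions, a structure used by Liebscher (2008) and Huang and Frey (2008). In survival analysis, independence among survivors is tied to additive hazards (Aalen, Cook and Røysland, 2015), and we use this idea in reversed time. These last results concern identities that hold everywhere, whereas a zero index gives an identity only where the law has mass. To our knowledge, neither the null set of MC nor the information it can hide has been determined.

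We show that, over laws with a Lebesgue density,

$$\sup\{I(X;Y\mid Z): MC(Y,X|Z)=0\}=\begin{cases}\log 2,&\dim Z=1,\\ \infty,&\dim Z\ge2,\end{cases}$$

where $I$ is conditional mutual information. Without an exposure the supremum is $0$, which is the classical theorem on $D$. For a scalar exposure, an entropy argument extends the identity from the support to the whole space. For two exposures, we construct laws for which no such extension is possible.

Section 2 states the results, Section 3 gives examples, and Section 4 is a summary. All theorems are proved in the Appendix.

## 2 The null set of the index

### 2.1 The index

Let $Z$ take values in $\mathbb R^m$ and have law $\mu$. Inequalities and maxima $\vee$ of vectors are coordinatewise, and logarithms are natural. Write $F_{XYZ}(x,y,z)=P(X\le x,Y\le y,Z\le z)$, and similarly for the margins. The index is

$$MC(Y,X|Z)=E\,\Delta^2(X,Y,Z),\qquad \Delta=F_{XYZ}F_Z-F_{XZ}F_{YZ}.\tag{2.1}$$

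Each of $X$ and $Y$ is either real valued or categorical. For real $X$, $dx$ denotes Lebesgue measure. For categorical $X$, it denotes counting measure, and $\{X\le x\}$ is replaced by $\{X=x\}$, as in Section 2.3 of Wang, Liu, Li and Li (2017). We use the following condition.

**(C1)** Given $Z=z$, the pair $(X,Y)$ has a density $f(x,y,z)$ with respect to $dx\,dy$.

Condition (C1) requires neither continuity nor positivity of $f$. The law of $Z$ may be continuous, discrete or singular.

### 2.2 One exposure variable

**Theorem 2.1.** [Null Set] *Let $m=1$. Under Condition (C1), the following are equivalent.*

*(a) $MC(Y,X|Z)=0$.*

*(b) $X$ and $Y$ are independent given $\{Z\le z\}$, for every $z$ with $F_Z(z)>0$.*

*(c) $(X,Y,Z)$ has the law of $(X',Y',S\vee T)$, where the pairs $(X',S)$ and $(Y',T)$ are independent and $S,T$ take values in $[-\infty,\infty)$.*

The main step is from (a) to (b). The idea is that, as $z$ increases, new mass arrives only at points $(x,y)$ where the accumulated density equals the product of its margins, suitably normalized. Such arrivals cannot create relative entropy.

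**Theorem 2.2.** [One-Bit Property] *Let $m=1$, and suppose that (C1) holds and $MC(Y,X|Z)=0$.*

*(a) $X$ and $Y$ are independent, and $I(X;Y\mid Z)\le\log2$. The constant cannot be lowered, even for bounded positive densities on a box.*

*(b) If $Z$ has a density and also $MC(Y,X|-Z)=0$, then $X$ and $Y$ are independent given $Z$.*

The hidden bit is the indicator of which of $S$ and $T$ is larger. Part (a) also shows that the index is positive for every predictor that is marginally associated with the response, even when the association is entirely due to the exposure.

### 2.3 Several exposure variables

If $Z=(U,-U)$ with $U$ continuous, then $F_Z(Z)=0$ and the index always vanishes. One might expect a joint density to rule out such degeneracy, as it does for Hoeffding's $D$. The next theorem shows that it does not.

**Theorem 2.3.** [Unlimited Hidden Information] *For every $m\ge2$, there is a Lebesgue density on $\mathbb R\times\mathbb R\times\mathbb R^m$ for which $MC(Y,X|Z)=0$ and $I(X;Y\mid Z)=\infty$.*

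Finite bounds hold under a condition on either the exposure or the support. Let $\tilde Z$ be an independent copy of $Z$, and define

$$\kappa(Z)=E\{1/F_Z(Z\vee\tilde Z)\}.$$

For example, $\kappa(Z)=2^m$ if the coordinates of $Z$ are independent and continuous.

**Theorem 2.4.** [Bounds for Several Exposures]

*(a) If (C1) holds, $Z$ has a density and $MC(Y,X|Z)=0$, then*

$$I(X;Y\mid Z)\le m\log2+\log\kappa(Z).\tag{2.2}$$

*(b) For $m=2$ and categorical $X,Y$, there are laws as in (a) with arbitrarily large finite $\kappa(Z)$ and $I(X;Y\mid Z)\ge\log\kappa(Z)-3$.*

*(c) If $(X,Y,Z)$ has a Lebesgue density, its support is a product of intervals and $MC(Y,X|Z)=0$, then $I(X;Y\mid Z)\le m\log2$. This constant is best possible for every $m$.*

### 2.4 Consequences for screening

Let $m=1$, and consider a random sample of size $n$ from $(Y,X_1,\dots,X_p,Z)$. Put

$$I_k=I(X_k;Y\mid Z),\qquad w_k=MC(Y,X_k|Z),\qquad w_k^\pm=w_k+MC(Y,X_k|-Z).$$

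Let $\hat w_k$ and $\hat w_k^\pm$ be the same indices computed from the empirical law.

**(C2)** The densities of $(X_k,Y,Z)$ belong to a fixed, uniformly bounded, $L^1$-compact family of densities on $[0,1]^3$.

The densities in a Hölder ball form one such family.

**Theorem 2.5.** [Sure Screening Property] *Under Condition (C2), for every $\delta>0$ there are constants $b,c,C>0$, depending only on $\delta$ and the family, such that with probability at least $1-Cpe^{-bn}$,*

$$\{k:I_k\ge\log2+\delta\}\subseteq\{k:\hat w_k\ge c\}\subseteq\{k:w_k>0\},$$

$$\{k:I_k\ge\delta\}\subseteq\{k:\hat w_k^\pm\ge c\}\subseteq\{k:w^\pm_k>0\}.$$

Thus MC-SCIS retains every predictor whose conditional information exceeds one bit by a fixed margin, and adding the reflected index removes the one-bit threshold. Both rules discard predictors that are independent of $(Y,Z)$.

## 3 Examples

**Example 1.** This example shows that the constants $\log2$ and $m\log2$ are sharp. Let $S,T$ be independent and uniform on $[0,1]^m$, and put $Z=S\vee T$. Number the cubes of the grid of mesh $1/q$ by $0,\dots,q^m-1$. With probability $1-1/q$, let $X$ be the number of the cube containing $S$ plus an independent uniform variable on $(0,1)$. Otherwise let $X$ be uniform on $(0,q^m)$. Obtain $Y$ from $T$ in the same way, independently.

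The joint density is bounded and positive on a box, and $\Delta\equiv0$. The vector $K=(1\{S_i>T_i\})_{i\le m}$ is uniform on $\{0,1\}^m$ and independent of $Z$. Outside an event of probability at most $(m+2)/q$, both cube numbers are correct, and $S_i,T_i$ lie in different grid intervals for all $i$. Then $K$ can be read from $(X,Z)$ and also from $(Y,Z)$. By Fano's inequality,

$$I(X;Y\mid Z)\ge H(K\mid Z)-H(K\mid X,Z)-H(K\mid Y,Z)\to m\log2\quad\text{as }q\to\infty.$$

**Example 2.** Let $(X,Y,Z)$ be nondegenerate trivariate normal with standard margins. If the index is zero, Theorem 2.1 gives $\rho_{XY}=0$ and then

$$0=\mathrm{Cov}(X,Y\mid Z\le0)=-(2/\pi)\rho_{XZ}\rho_{YZ}.$$

Hence the index is zero exactly when one of $X,Y$ is independent of the other two variables.

**Example 3.** Condition (C1) cannot be omitted. If $Z=X$, then $\Delta(x,y,x)=0$, so the index is zero for every $Y$. The categorical convention also matters. The motivating example of Wang, Liu, Li and Li (2017) has $Y=XZ$, with $X,Z$ independent fair signs. Its index is positive when $X,Y$ are treated as categorical. When they are treated as real numbers, $\Delta$ vanishes at all four support points and the index is zero.

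## 4 Summary

We have determined the null set of MC for a scalar exposure, and the largest conditional information that the index can miss in every dimension. Two finer questions remain. We do not know whether the growth rate $\log\kappa(Z)$ in (2.2) is attained by real valued $X$ and $Y$. For $m\ge2$ independent exposures with densities and no support condition, our results place the optimal bound between $m$ and $2m$ bits.

## 5 Appendix

We begin with two lemmas.

**Lemma 5.1.** *Let $h\in L^1(\mathbb R^k)$ and $H(z)=\int_{t\le z}h(t)\,dt$. If $H=0$ a.e. on a Borel set $E$, then $h=0$ a.e. on $E$.*

*Proof.* An absolutely continuous function of one variable has derivative zero a.e. on its zero set. Apply this fact and Fubini's theorem successively to $H,\ \partial_1H,\ \dots,\ \partial_{k-1}\cdots\partial_1H$. Each is absolutely continuous in the next coordinate on almost every line. ∎

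Under (C1), write $F_z=F_Z(z)$ and

$$M_z(x,y)=\int_{t\le z}f(x,y,t)\,\mu(dt),\qquad A_z(x)=\int M_z\,dy,\qquad B_z(y)=\int M_z\,dx.$$

For fixed $z$, $\Delta$ is the primitive of $M_zF_z-A_zB_z$ in those of $x,y$ that are real. By Lemma 5.1, a zero index therefore implies

$$M_zF_z=A_zB_z\qquad dx\,dy\,\mu(dz)\text{-a.e. on }\{f>0\}.\tag{5.1}$$

**Lemma 5.2.** *On $[r,z]$, let $M\ge0$ be nondecreasing and let $\ell$ have bounded variation, both right-continuous. Put $Q=e^\ell$ and $\Psi=M\log(M/Q)-M+Q$. If $M_t=Q_t$ for $dM$-a.e. $t\in(r,z]$, then*

$$\Psi_z-\Psi_r\le\int_{(r,z]}(Q_t-M_t)\,d\ell_t .$$

*Proof.* The range of $M$ lies in $\{M_r\}\cup[\inf Q,\infty)$, and on this set $s\log s$ agrees with a $C^1$ function. The chain rule for functions of bounded variation gives

$$\Psi_z-\Psi_r=\int\log(M/Q)\,dM^c+\int(Q-M)\,d\ell^c+\sum_t(\Psi_t-\Psi_{t-}),$$

where the superscript $c$ denotes the continuous part. The first integral is zero.

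It remains to show that $\Psi_t-\Psi_{t-}\le(Q_t-M_t)(\ell_t-\ell_{t-})$. If $M$ jumps at $t$, then $M_t=Q_t$, so the left side is $-\Psi_{t-}\le0$ and the right side is zero. Otherwise the inequality follows from the convexity of $\ell\mapsto e^\ell-M_t\ell$. ∎

**Proof of Theorem 2.1.** Under (c), $F_{XYZ}=P(X'\le x,S\le z)P(Y'\le y,T\le z)$. Hence $\Delta\equiv0$, and (a) holds.

For the other implications, restrict attention to $x,y$ for which $A_\infty(x)$ and $B_\infty(y)$ are positive and finite. Put $Q_t=A_tB_t/F_t$, with $Q_t=0$ if $F_t=0$, and put $D_t=Q_t-M_t$. Let $\beta_x$, $\beta_y$ and $z_*$ be the infima of the sets of $t$ on which $A_t(x)$, $B_t(y)$ and $F_t$, respectively, are positive. Set $\beta=\beta_x\vee\beta_y\ge z_*$.

Write $a(x,t)=\int f\,dy$. On $(\beta_x,\infty)$, the measure $d\log A_t(x)$ has a density $r_A(x,t)\ge0$ with respect to $\mu$. It equals $\log(A_t/A_{t-})/\mu\{t\}$ at atoms of $\mu$, and $a/A_t$ elsewhere. Set $r_A=0$ for $t\le\beta_x$, and define $r_B(y,t)$ and $r_F(t)$ likewise. Then

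$$A_{t-}r_A\le a,\qquad B_{t-}r_B\le\int f\,dx,\qquad F_{t-}r_F\le1,\tag{5.2}$$

and $d\log Q=(r_A+r_B-r_F)\,d\mu$ on $(\beta,\infty)$.

*(a) implies (b).* By (5.1), for a.e. $(x,y)$,

$$M_t=Q_t\quad\text{for }dM\text{-a.e. }t.\tag{5.3}$$

For such $(x,y)$ and every $t$, either $M_t=M_{t-}$ or $M_t=Q_t$. Thus $(M_t-Q_t)_+\le M_{t-}$. Since $\int D_t\,dy=\int D_t\,dx=0$, we obtain, for a.e. $x$, a.e. $y$ and all $t$,

$$\int|D_t|\,dy\le2A_{t-},\qquad\int|D_t|\,dx\le2B_{t-},\qquad\iint|D_t|\,dx\,dy\le2F_{t-}.\tag{5.4}$$

By (5.2) and (5.4), each of $Dr_A$, $Dr_B$ and $Dr_F$ is integrable with respect to $dx\,dy\,\mu(dt)$. As $D_t$ has zero margins, Fubini's theorem gives, for every $z$,

$$\iint\int_{t\le z}D_t\,(r_A+r_B-r_F)\,\mu(dt)\,dx\,dy=0.\tag{5.5}$$

Define $\Psi_t$ as in Lemma 5.2, with $\Psi_t=0$ if $M_t=Q_t=0$. We claim that, for a.e. $(x,y)$,

$$D_t=0\ \text{ for all }t\le\beta,\qquad\text{and}\qquad\liminf_{r\downarrow\beta}\Psi_r=0.\tag{5.6}$$

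For a.e. $(x,y)$, $M_t$ vanishes whenever $A_tB_t$ does, because $A_t$ and $B_t$ are its margins. This proves the first assertion unless $t=\beta$ and $Q_\beta>0$. In that case $\beta$ is one of the countably many atoms of $\mu$, and $A_{\beta-}B_{\beta-}=0$. Then (5.4) gives $D_\beta=0$ off a null set, and right-continuity gives the second assertion as well.

In the remaining case, $M_r\to0$ as $r\downarrow\beta$. If $M_r>0$ for all $r>\beta$, then (5.3) supplies points $r\downarrow\beta$ with $\Psi_r=0$. Otherwise $\Psi_r=Q_r$ near $\beta$. If $F_\beta>0$, then $Q_r\to0$ by right-continuity. If $F_\beta=0$, then $\beta=z_*$ and $\iint Q_r=F_r\to0$, so Fatou's lemma gives $\liminf Q_r=0$ a.e. This proves (5.6).

For $z>\beta$, apply Lemma 5.2 on $[r,z]$ and let $r\downarrow\beta$. Together with (5.6), this shows that $\Psi_z$ is at most the inner integral in (5.5), for a.e. $(x,y)$. For $z\le\beta$, both quantities are zero. Hence $\iint\Psi_z\le0$. Since $\Psi_z\ge0$, with equality only when $M_z=Q_z$, we get $M_z=Q_z$ a.e. This is (b).

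*(b) implies (c).* By right-continuity, for a.e. $(x,y)$ we have $M_t=Q_t$ for all $t$ with $F_t>0$. Thus $Q$ is nondecreasing, and $r_A+r_B\ge r_F$ a.e. on $\{t>\beta\}$. For $t>z_*$, define

$$r_0(t)=\min\Big\{r_F(t),\ \operatorname*{ess\,inf}_{x:\,\beta_x<t}r_A(x,t)\Big\}.$$

For fixed $t$, the set $\{(x,y):\beta<t\}$ is a product set. Therefore $r_A\ge r_0$ a.e. on $\{t>\beta_x\}$, and $r_B\ge r_F-r_0$ a.e. on $\{t>\beta_y\}$.

For $z$ with $F_z>0$, put $\Gamma_z=\exp(-\int_{(z,\infty)}r_0\,d\mu)\in[F_z,1]$ and

$$G_x(z)=\frac{A_z(x)}{A_\infty(x)\,\Gamma_z},\qquad H_y(z)=\frac{B_z(y)\,\Gamma_z}{B_\infty(y)\,F_z}.$$

For a.e. $x$ and $y$, these functions are nondecreasing and right-continuous, and they tend to one. Extend them to distribution functions by placing any remaining mass at $z_*\in[-\infty,\infty)$. Since $M_\infty=A_\infty B_\infty$,

$$G_x(z)H_y(z)=M_z/M_\infty=P(Z\le z\mid X=x,Y=y).$$

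Draw $X'$ from $A_\infty$ and then $S$ from $G_{X'}$. Independently, draw $Y'$ from $B_\infty$ and then $T$ from $H_{Y'}$. This gives (c). ∎

**Proof of Theorem 2.2.** (a) Use the representation in Theorem 2.1(c), dropping the primes. Then $X$ and $Y$ are independent. Let $K=1\{S\ge T\}$. On $\{K=1\}$ and $\{K=0\}$, the law of $(X,Y,Z)$ is, respectively,

$$P(X\in dx,S\in dz)\,P(Y\in dy,T\le z)\quad\text{and}\quad P(X\in dx,S<z)\,P(Y\in dy,T\in dz).$$

Thus $X$ and $Y$ are independent given $(Z,K)$, and

$$I(X;Y\mid Z)\le I(X;Y,K\mid Z)=I(X;K\mid Z)\le\log2.$$

Example 1 shows sharpness.

(b) Take bounded $\phi(X)$ and $\psi(Y)$ with mean zero. Let $P_1(z),P_2(z),P_{12}(z)$ be the expectations of $\phi1\{Z\le z\}$, $\psi1\{Z\le z\}$ and $\phi\psi1\{Z\le z\}$. By (a), $E\phi\psi=0$. Theorem 2.1(b), applied to $Z$ and to $-Z$, gives

$$P_{12}F_z=P_1P_2=-P_{12}(1-F_z).$$

Hence $P_{12}\equiv0$ and $P_1P_2\equiv0$. By Lemma 5.1, $P_1'P_2'=0$ a.e. Thus $E(\phi\psi\mid Z)=0=E(\phi\mid Z)E(\psi\mid Z)$, which proves conditional independence. ∎

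**A construction for two exposures.** We place mass on unit cells above an antidiagonal in the plane, one level at a time. The resulting exposure imitates the laws with constant cross-ratio of Clayton (1978) and Oakes (1989), under strong negative dependence.

Each cell of level $d\ge0$ will carry a finite measure $\nu_d$ on $[0,1]^4$, with coordinates $(u,v,s,t)$ and total mass $\gamma_d$. Let $g_d(u,v;s,t)$ be the density of $\nu_d(du\times dv\times[0,s]\times[0,t])$. For $d\ge1$, put

$$p_d(u,s)=\sum_{j<d}\int g_j(u,v;s,1)\,dv,\qquad\pi_d(u)=p_d(u,1),$$

$$\alpha_d=\int\pi_d=\sum_{j<d}\gamma_j,\qquad c_d=\sum_{1\le j<d}\alpha_j,\qquad W_d(u)=\frac1{\alpha_d}\int_0^u\pi_d.$$

Also define, as functions of $(s,t)$,

$$\mathsf A(u)=p_d(u,s)+\int g_d\,dv,\qquad \mathsf B(v)=p_d(v,t)+\int g_d\,du,$$

$$\mathsf F=c_d+\int p_d(u,s)\,du+\int p_d(v,t)\,dv+\iint g_d\,du\,dv.$$

**Lemma 5.3.** *There is an absolute constant $d_0$ with the following property. Let $\Lambda\subset[0,1]^2$ be a symmetric Borel set of area $\lambda\in(0,1/8]$, and put $\Lambda_d=\{(u,v):(W_d(u),W_d(v))\in\Lambda\}$. Let $\nu_0$ be Lebesgue measure and $\nu_1=\dots=\nu_{d_0}=0$. For $d>d_0$, one can choose $\nu_d$, invariant under $(u,v,s,t)\mapsto(v,u,t,s)$, so that:*

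*(i) $g_d=1_{\Lambda_d}\,\mathsf A(u)\mathsf B(v)/\mathsf F$ for all $(s,t)\in[0,1]^2$;*

*(ii) $\nu_d$ has density $1_{\Lambda_d}\,\pi_d(u)\pi_d(v)\,\theta_d/c_d$, where $1/2\le\theta_d(u,v,s,t)\le2$;*

*(iii) $\alpha_{d+1}\le5\alpha_d/4$, and $\alpha_d\to\infty$.*

*Proof.* Let $\epsilon_d=\alpha_d/c_d$ and $\mathbb D=\{s\in\mathbb C:|s|<2\}$. We maintain by induction that $\pi_d\ge1$ is bounded and that

$$\epsilon_d\le\frac2d,\qquad p_d(u,s)=s\,\pi_d(u)\,e^{\omega_d(u,s)},\qquad|\omega_d|\le C_0\sum_{d_0<j<d}j^{-2},\tag{5.7}$$

where $\omega_d$ is holomorphic in $s\in\mathbb D$ and real for real $s$. We take $d_0\ge C_0$, so that $|\omega_d|\le1$. The estimates that determine $C_0$ use only this bound and the smallness of $\epsilon_d$. Hence $C_0$ can be fixed first and $d_0$ afterwards. At $d=d_0+1$ we have $p_d=s$ and $\epsilon_d=1/d_0$, so (5.7) holds.

Put $\rho=p_d/c_d$, so that $\int|\rho(u,s)|\,du\le6\epsilon_d$ on $\mathbb D$. We seek $g_d$ in the form

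$$g_d=1_{\Lambda_d}\,p_d(u,s)\,p_d(v,t)\,h(u,v;s,t)/c_d.$$

Write $\xi=\int1_{\Lambda_d}\rho(v,t)h\,dv$ and $\zeta=\int1_{\Lambda_d}\rho(u,s)h\,du$. Then (i) holds if

$$h=\frac{(1+\xi)(1+\zeta)}{1+\int\rho(u,s)(1+\xi)\,du+\int\rho(v,t)\,dv}.\tag{5.8}$$

Consider bounded Borel functions on $[0,1]^2\times\mathbb D^2$ that are holomorphic in $(s,t)$, with the supremum norm. On the ball $\|h-1\|\le1$, the right side of (5.8) is $1+O(\epsilon_d)$ and has Lipschitz constant $O(\epsilon_d)$. For large $d_0$, iteration from $h=1$ therefore converges to a solution $h=1+O(\epsilon_d)$. Like its iterates, this solution has the required symmetry and is real for real $(s,t)$.

We now have

$$g_d=1_{\Lambda_d}\frac{\pi_d(u)\pi_d(v)}{c_d}\,st\,\{1+O(1/d_0)\},$$

with an error term that is holomorphic on $\mathbb D^2$. By Cauchy's estimates, $\partial_s\partial_tg_d$ has the form stated in (ii) on $[0,1]^2$, if $d_0$ is large. We take it as the density of $\nu_d$. This is consistent with the definition of $g_d$, because $g_d=0$ when $st=0$.

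Next, $p_{d+1}(u,s)=p_d(u,s)\{1+\xi(u;s,1)\}$. Since $h=1+O(\epsilon_d)$, we have $\xi(u;s,1)-\xi(u;1,1)=O(\epsilon_d^2)$ uniformly on $\mathbb D$. Thus

$$\omega_{d+1}=\omega_d+\log\frac{1+\xi(u;s,1)}{1+\xi(u;1,1)}$$

differs from $\omega_d$ by at most $C_0d^{-2}$, for an absolute constant $C_0$. Integrating (ii) gives

$$\tfrac12\lambda\epsilon_d\alpha_d\le\gamma_d\le2\lambda\epsilon_d\alpha_d.\tag{5.9}$$

Consequently,

$$\frac1{\epsilon_{d+1}}=\frac{c_d+\alpha_d}{\alpha_d+\gamma_d}\ge\Big(\frac1{\epsilon_d}+1\Big)(1-2\lambda\epsilon_d)\ge\frac1{\epsilon_d}+\frac12.$$

This completes the induction. The first part of (iii) follows from (5.9). Finally, $c_d\le d\alpha_d$ and $\alpha_d\ge1$, so $\gamma_d\ge\lambda/(2d)$ and $\alpha_d\to\infty$. ∎

Fix a large integer $q$. For all integers $k,l<q$ with $d=k+l\ge0$, transport $\nu_d$ by the map

$$(u,v,s,t)\mapsto(x,y,z)=\big(u-k,\ v-l,\ (k+s,\ l+t)\big).$$

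We call the image cell $(k,l)$. The sum of all cells has a Lebesgue density. There are $2q-1-d$ cells of level $d\le2q-2$, so the total mass is $c_{2q}$. Let $P_q$ be the normalized sum. By (iii), $q/c_{2q}\to0$, so the cells of level greater than $d_0$ have probability tending to one.

Take a point in the interior of a cell $(k,l)$ of level $d>d_0$. The event $\{Z\le z\}$ meets only cells with $k'\le k$ and $l'\le l$. Those with both inequalities strict have total mass $c_d$. Within this event, $X\le x$ forces $k'=k$, and $Y\le y$ forces $l'=l$. Therefore, before normalization,

$$F_Z=\mathsf F,\qquad F_{XZ}=\int_0^u\mathsf A,\qquad F_{YZ}=\int_0^v\mathsf B,\qquad F_{XYZ}=\int_0^u\!\!\int_0^vg_d.\tag{5.10}$$

In a cell of level zero, these quantities are $st$, $ust$, $vst$ and $uvst$, so $\Delta=0$ there.

**Proof of Theorem 2.3.** Take $\Lambda=\{(u,v)\in[0,1]^2:uv\le e^{-L}\}$ with $L\ge4$. Its area is $\lambda=(1+L)e^{-L}\le1/8$. If $(u,v)\in\Lambda_d$, then $[0,u]\times[0,v]\subset\Lambda_d$. Hence (i) and (5.10) give $\Delta=0$ almost surely, and $P_q$ has index zero.

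Condition on a value of $Z$ in a cell of level $d>d_0$. By (ii), the pair $(W_d(u),W_d(v))$ has a density $\varphi$ that lies between $1/(4\lambda)$ and $4/\lambda$ on $\Lambda$ and vanishes elsewhere. Its margins satisfy $\varphi_i(u)\le4e^{-L}/(\lambda u)$. Therefore

$$\frac{\varphi(u,v)}{\varphi_1(u)\varphi_2(v)}\ge\frac{1+L}{64}\,e^Luv\quad\text{on }\Lambda.$$

Under the uniform law on $\Lambda$, the nonnegative variable $-\log(e^Luv)$ exceeds $r$ with probability $(1+L+r)e^{-r}/(1+L)$. Its mean is thus at most $2$, and its mean under $\varphi$ is at most $8$. The mutual information of $\varphi$ is consequently at least $\log(1+L)-13$. Since $W_d$ is strictly increasing, the same bound holds for $(X,Y)$ given this value of $Z$.

Taking $L$ and then $q$ large, we obtain for each $j\ge1$ a law with index zero and $I(X;Y\mid Z)\ge2^j$. Move its exposure into $[j,j+1]\times[-j-1,-j]$ by increasing affine maps of the coordinates, and mix these laws with weights $2^{-j}$. The lower quadrant of an interior point of one square misses all the other squares, so the mixture has index zero. The exposure identifies the component, so $I(X;Y\mid Z)\ge\sum_j2^{-j}2^j=\infty$.

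For $m>2$, append independent uniform coordinates to $Z$. This multiplies $\Delta$ by $(z_3\cdots z_m)^2$ and leaves the information unchanged. ∎

**Proof of Theorem 2.4.** (a) For a.e. $(x,y)$, each of $M,A,B,F$ is the distribution function in $z$ of a finite measure with a density. For $J\subseteq\{1,\dots,m\}$, let a superscript $J$ denote the mixed derivative in the coordinates $J$. It is obtained by integrating the density over the other coordinates up to $z$. Let $*$ denote the full set of coordinates.

The product $AB$ is the distribution function of the image of a product measure under $\vee$. It has density $\sum_JA^JB^{J^c}$, and similarly for $MF$. By (5.1) and Lemma 5.1, these two densities agree almost surely at $(X,Y,Z)$. All terms are nonnegative, so

$$M^*F\le\sum_JA^JB^{J^c}\quad\text{a.s.}$$

Lemma 5.1 also gives $F_Z(Z)>0$ a.s. Moreover, $E(A^J/A^*\mid Z)\le F^J/F^*$, and likewise for $B$. We have $I=I(X;Y\mid Z)=E\log\{M^*F^*/(A^*B^*)\}$. Jensen's inequality and the conditional Cauchy–Schwarz inequality now give

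$$e^{I/2}\le E\sqrt{\frac{M^*F^*}{A^*B^*}}\le\sum_JE\sqrt{\frac{F^*}{F}\,\frac{A^J}{A^*}\,\frac{B^{J^c}}{B^*}}\le\sum_JE\sqrt{\frac{F^JF^{J^c}}{FF^*}}.$$

The density of $Z\vee\tilde Z$ is $\sum_JF^JF^{J^c}$. By Cauchy–Schwarz again, the last sum is at most $\{2^m\kappa(Z)\}^{1/2}$, which proves (2.2).

(b) In the construction, let $\Lambda$ be the union of the $N\ge8$ diagonal squares of side $1/N$. Every section of $\Lambda$ has length $1/N$. By induction, $p_d$ and the iterates in (5.8) do not depend on $u$ or $v$. Hence $\Lambda_d=\Lambda$, and $g_d$ is constant in $(u,v)$ on $\Lambda$.

Replace $X,Y$ by the categories $(k,\lceil Nu\rceil)$ and $(l,\lceil Nv\rceil)$. Formula (5.10) then holds with the integrals taken over the corresponding intervals of length $1/N$. Integrating (i) over a diagonal square shows that the categorical $\Delta$ vanishes above level $d_0$. It vanishes at level zero by independence. Given $Z$ in a cell above level $d_0$, the two labels are equal and uniform. Thus $I(X;Y\mid Z)\to\log N$ as $q\to\infty$.

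For $m=2$, we have $\kappa(Z)=2+2\int\partial_1F\,\partial_2F/F\,dz$. The integrand is homogeneous of degree one in $F$, so we bound it before normalization. It vanishes outside the cells. In a cell of level $d>d_0$, we have $F\ge c_d$ and $\partial_1F\le\partial_s\int p_{d+1}(u,s)\,du$, and similarly for $\partial_2F$. By (iii) and (5.9), this cell contributes at most $\alpha_{d+1}^2/c_d\le4N\gamma_d$.

In the $O(q)$ remaining cells, $F$ equals $st$ or $d-1+s+t$, and each contributes at most $2$. Dividing by $c_{2q}$ gives $\kappa(Z)\le2+8N+o(1)\le9N$ for large $q$. Hence $I(X;Y\mid Z)\ge\log\kappa(Z)-3$ for large $q$. By (2.2), these values of $\kappa(Z)$ tend to infinity with $N$.

(c) The continuous function $\Delta$ vanishes on the support. It then vanishes everywhere: a coordinate above its interval can be lowered to the endpoint without changing $\Delta$, and a coordinate below its interval makes both products zero.

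Fix finite partitions of the $x$- and $y$-axes into intervals. The table $P(X\in\cdot,Y\in\cdot,Z\le z)$ has rank at most one for every $z$. By inclusion–exclusion, the table given that $Z$ lies in a dyadic cube has rank at most $2^m$. By martingale convergence, so does the table $(p_{ij})$ given $Z$, almost surely. The singular values of $(p_{ij}/\sqrt{p_{i+}p_{+j}})$ are at most one, by Cauchy–Schwarz. The classical chi-square bound therefore gives

$$\sum p_{ij}\log\frac{p_{ij}}{p_{i+}p_{+j}}\le\log\sum\frac{p_{ij}^2}{p_{i+}p_{+j}}\le\log2^m.$$

Refining the partitions proves the bound, and Example 1 shows sharpness. ∎

**Proof of Theorem 2.5.** Both indices are continuous in the $L^1$ norm of the density. So is $I(X;Y\mid Z)$ on the family in (C2), since it is a signed sum of entropies of uniformly bounded densities on cubes. By Theorem 2.2 and compactness, there is $c>0$ such that $I_k\ge\log2+\delta$ implies $w_k\ge2c$, and $I_k\ge\delta$ implies $w_k^\pm\ge2c$.

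For the $k$th predictor, with $\hat F$ the empirical distribution function,

$$|\hat w_k-w_k|\le8\sup|\hat F_{X_kYZ}-F_{X_kYZ}|+\Big|\frac1n\sum_{i=1}^n\Delta^2(X_{ki},Y_i,Z_i)-w_k\Big|.$$

By Kiefer (1961), the supremum exceeds $\varepsilon$ with probability at most $C_1e^{-n\varepsilon^2}$, where $C_1$ depends only on the dimension. By Hoeffding's inequality, the last term exceeds $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. The same bounds hold for $-Z$. Take $\varepsilon=c/20$ and a union bound over $k$. With the stated probability, every $\hat w_k$ and $\hat w_k^\pm$ is within less than $c$ of its population value, which gives all four inclusions. ∎
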